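\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{remark}{Remark}[theorem]
\newcommand{\E}{\mathbb{E}}
\newcommand{\mm}{\mathsf{m}}
\newcommand{\ep}{\mathsf{N}}
\begin{document}
\title{The Exact Price of Strong States at a Corner of the Gaussian Z Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the Gaussian Z channel with crossover gain $a>1$, powers $P_1,P_2$, unit noises, and jointly Gaussian additive states $S_1,S_2$ that both encoders know non-causally. We ask for the largest rate of the first sender when the second link runs at its single-user capacity. The state-free sum-rate bound on this rate is $\frac12\log\frac{1+P_1+a^2P_2}{1+P_2}$. We prove that, as $\mathrm{Var}(S_2|S_1)\to\infty$, the rate tends to $\frac12\log\frac{1+P_1+a^2P_2}{2+P_2}$, provided that $1+\frac{2\sqrt{1+P_2}}{2+P_2}\le\frac{a^2P_2}{1+P_2}\le P_1$. Nested lattices achieve this rate for every state law, and the converse applies to all codes. We also treat the common-state model of Hajizadeh and Monemizadeh, in which $S_1=(1+a)S_2$. For fixed $a$ and $P_1=cP_2$ with $c\ne a$, the loss caused there by a state of unbounded variance is $(1+o(1))/(2P_2)$ nats as $P_2\to\infty$.
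\end{abstract}

\section{Introduction}
In the Z channel of Vishwanath, Jindal and Goldsmith \cite{VJG}, one sender has a message for each of two receivers, while the other is heard only by the first receiver. Chong, Motani and Garg \cite{CMG} found the Gaussian capacity region for moderately strong crossover.

Costa \cite{Costa} showed that an additive state known to the encoder costs nothing on a single Gaussian link. Hajizadeh and Monemizadeh \cite{HM} added such a state to the Z channel. Their dirty paper scheme cancels it at one receiver. Their lattice region \cite[Theorem 5]{HM} does not depend on the state power, but its sum rate is at most $\frac12\log(1+\min\{P_1,a^2P_2\})$, against $\frac12\log(1+P_1+a^2P_2)$ without the state. For the Z-interference channel, Duan, Liang and Shamai \cite{DLS} and Sun \emph{et al.} \cite{SDLS} gave conditions under which parts of the state-free boundary remain achievable. Those capacity results use the state-free region as the outer bound, so they do not locate the boundary where the state does cause a loss.

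This paper computes such a loss. We look at the corner where the second link runs at full rate. Under explicit power conditions, strong states that are not perfectly correlated turn the denominator $1+P_2$ of the state-free bound into exactly $2+P_2$. For the common state of \cite{HM} we find the leading term of the loss at high SNR, except at one power ratio. This shows how far the lattice region of \cite{HM} can be improved at that corner.

Our scheme combines lattice dirty paper coding \cite{ESZ}, the alignment of Philosof \emph{et al.} \cite{PZEK}, and the decoding of lattice sums \cite{NG}. The main contribution is the converse. It borrows the use of Talagrand's inequality and entropy continuity at a corner point from Polyanskiy and Wu \cite{PW}, and the MMSE behavior of good codes from Bustin, Poor and Shamai \cite{BPS}. It also adapts the estimation proof of the entropy power inequality by Verd\'u and Guo \cite{VG} to dependent noise.

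Section \ref{sec:def} fixes the model and Section \ref{sec:main} states the main result. Section \ref{sec:common} treats a common state, and Section \ref{sec:lat} gives the lattice scheme. The converses are proved in the Appendix, after the conclusion.

\section{Definition}\label{sec:def}
The channel is
\begin{equation}
Y_1=X_1+aX_2+S_1+Z_1,\qquad Y_2=X_2+S_2+Z_2,
\end{equation}
where $a>1$ and all signals are vectors in $\mathbb{R}^n$. The noises are standard Gaussian. The coordinates of $(S_1,S_2)$ are i.i.d.\ zero-mean jointly Gaussian pairs. The states, the noises and the three uniform messages are independent.

The encoders are maps $X_1(M_{11},S_1,S_2)$ and $X_2(M_{21},M_{22},S_1,S_2)$ with $\|X_k\|^2\le nP_k$, where $P_k>0$. Receiver 1 decodes $(M_{11},M_{21})$ and receiver 2 decodes $M_{22}$. The capacity region $\mathcal{C}$ is the closure of the set of triples $(R_{11},R_{21},R_{22})$ achievable with vanishing average error probability.

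Logarithms are natural and $C(x)=\frac12\log(1+x)$. Throughout,
\begin{equation}
P=a^2P_2,\qquad \sigma^2=1+P_1+P,\qquad \alpha=\frac{P_2}{1+P_2},\qquad v=a^2\alpha=\frac{P}{1+P_2}.
\end{equation}

\begin{definition}
The \emph{corner rate} is $R^*=\max\{R_{11}:(R_{11},0,C(P_2))\in\mathcal{C}\}$.
\end{definition}

Revealing $(M_{11},S_1,S_2)$ to both receivers and applying the broadcast converse \cite{Bergmans} shows that $R_{22}=C(P_2)$ forces $R_{21}=0$. Thus $R^*$ describes the whole face $R_{22}=C(P_2)$ of $\mathcal{C}$. It is also the corresponding corner of the Z-interference channel of \cite{SDLS}. Put
\begin{equation}
R_0=\frac12\log\frac{\sigma^2}{1+P_2},\qquad R_L=\frac12\log\frac{\sigma^2}{2+P_2}.
\end{equation}
Without states the corner rate is $\min\{C(P_1),R_0\}$ \cite{Sato}, which equals $R_0$ when $a^2\le1+P_1$. In particular $R^*\le R_0$.

\section{The Main Result}\label{sec:main}
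Define
\begin{equation}
v_0=1+\frac{2\sqrt{1+P_2}}{2+P_2}.
\end{equation}
Then $1<v_0<2$, and $v_0\to1$ as $P_2\to\infty$.

\begin{theorem}\label{thm:main}
Suppose that $v\ge v_0$ and that the per-letter conditional variance $Q=\mathrm{Var}(S_2|S_1)$ is positive. Then
\begin{equation}\label{eq:main}
R^*\le\frac12\log\frac{1+P_1+a^2P_2}{1+P_2+\theta},\qquad\text{where}\quad \theta=\frac{P_2Q}{(1+P_2)^2+P_2Q}.
\end{equation}
If also $v\le P_1$, then $R^*\ge R_L$, and therefore
\begin{equation}\label{eq:limit}
\lim_{Q\to\infty}R^*=\frac12\log\frac{1+P_1+a^2P_2}{2+P_2}.
\end{equation}
\end{theorem}

\begin{corollary}
For $v_0\le v\le P_1$, the infimum of $R^*$ over all state covariances is $R_L$. It is approached as $\mathrm{Var}(S_2)\to\infty$ at any fixed correlation coefficient in $(-1,1)$. It is also approached when $S_1=0$, which is the case $h_{12}=0$ of the Gaussian model in \cite[Section IV]{HM}.
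\end{corollary}

\begin{proof}
The bound \eqref{eq:main} is proved in the Appendix. The lower bound is Theorem \ref{thm:lat}.
\end{proof}

\begin{remark}
For $v\le P_1$ we have $R_L<\min\{C(P_1),R_0\}$, so the limit \eqref{eq:limit} is strictly below the state-free corner. For $a=2$, $P_1=3$ and $P_2=1$, strong states lower the corner rate from one bit to $\frac12\log_2\frac83\approx0.708$ bit.
\end{remark}

\begin{remark}
The converse has the following outline. Put $T=a\alpha S_2$ and take $S_1=0$. Full rate on the second link forces $V=aX_2+T$ to behave like a codebook that tolerates noise of power $v$. Receiver 1 observes $V+U+Z_1$, where $U=X_1-T$ may be viewed as a description of $T$. A fine description leaves $U$ uncertain given $V$. A coarse one leaves $V$ uncertain given $U$. Either uncertainty uses up rate at receiver 1, and as $Q\to\infty$ the two balance at $\frac12\log(2+P_2)$.
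\end{remark}

\section{The Z Channel with a Common State}\label{sec:common}
Now let $S_2=S$ and $S_1=\kappa S$, where $\kappa\neq0$ and $S$ has per-letter variance $Q$. The lattice model of \cite[Section V]{HM}, with unit noises, is the case $\kappa=1+a$. Theorem \ref{thm:main} does not apply, because $S_1$ determines $S_2$. Its conclusion nevertheless persists to first order, since $R_0-R_L=(1+o(1))/(2P_2)$.

\begin{theorem}\label{thm:common}
Fix $a>1$, $\kappa\ne0$ and $c>0$ with $a\kappa\ne a^2+c$, and let $P_1=cP_2$. Then both $\liminf_{Q\to\infty}(R_0-R^*)$ and $\limsup_{Q\to\infty}(R_0-R^*)$ equal
\begin{equation}
\frac{1+o(1)}{2P_2}\qquad\text{as }P_2\to\infty .
\end{equation}
\end{theorem}
\begin{proof}
The proof is in the Appendix.
\end{proof}

\begin{remark}
For $\kappa=1+a$ the hypothesis is $c\ne a$. The sum rate in \cite[Theorem 5]{HM} is asymptotically at least half a bit below the state-free sum capacity. At the corner, this gap can be reduced to $(1+o(1))/(2P_2)$ nats and, for strong states, no further.
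\end{remark}
\begin{remark}
The excluded ratio $c$ is the slope of the line $a\kappa(1+P_2)=\sigma^2$ in the $(P_2,P_1)$ plane. On that line one Costa coefficient suits both receivers, and \cite[Theorem 4]{SDLS} gives $R^*=R_0$ when $a^2<1+P_1$.
\end{remark}

\section{A Lattice Strategy for the Corner}\label{sec:lat}
We use the following result of Ordentlich and Erez \cite[Theorems 2 and 3]{OE}. For any $p_1>\dots>p_k>0$ there are chains $\Lambda_1\subset\dots\subset\Lambda_k\subset\mathbb{R}^n$ whose second moments tend to $p_1,\dots,p_k$, with $\frac1n\log|\Lambda_j/\Lambda_i|\to\frac12\log(p_i/p_j)$ for $i<j$. Consider a linear combination of independent vectors, each white Gaussian or uniform on the Voronoi cell of such a lattice. With probability tending to one, its empirical power exceeds its mean power by at most $o(1)$. If its limiting power is below $p_i$, nearest-point decoding in $\Lambda_i$ removes it with probability tending to one.

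\begin{theorem}\label{thm:lat}
If $1\le v\le P_1$, then $R^*\ge R_L$ for every law of the states, Gaussian or not.
\end{theorem}
\begin{proof}
The target rates are continuous in the powers, so we may lower $P_2$, and then $P_1$, slightly. It therefore suffices to treat $\frac{P+v}{1+P+v}<v<P_1$, and to meet the power constraints up to $o(1)$ with probability tending to one. An encoder that would violate its constraint sends zero.

For small $\eta>0$ put
\[
p=(1+\eta)v,\qquad P'=P_1-p,\qquad \beta=\frac{P'}{\sigma^2},\qquad \omega=\frac{P+p}{1+P+p}.
\]
Take $\Lambda_0\subset\Lambda_1\subset\Lambda_2$ with second moments tending to $P$, $p$, $(1+\eta)\omega$. Take $\Lambda_3\subset\Lambda_4$ with second moments tending to $P'$, $(1+\eta)(1-\beta)P'$.

\textbf{\emph{Encoding}}: Identify $M_{22}$ with $\lambda_0\in\Lambda_1/\Lambda_0$, and $M_{11}$ with $(\lambda_1,\lambda_3)\in(\Lambda_2/\Lambda_1)\times(\Lambda_4/\Lambda_3)$. Let $D_0,D_1,D_3$ be independent dithers, uniform on the cells of $\Lambda_0,\Lambda_1,\Lambda_3$. Send $X_2=A/a$ and $X_1=X'+X''$, where
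\begin{align*}
A&=[\lambda_0-a\alpha S_2-D_0]\bmod\Lambda_0,\\
X''&=[\lambda_1+a\alpha S_2+D_0-\omega(1-\beta)S_1-D_1]\bmod\Lambda_1,\\
X'&=[\lambda_3-\beta S_1-D_3]\bmod\Lambda_3 .
\end{align*}
Given the messages and states, these three vectors are independent and uniform on their cells.

\textbf{\emph{Decoding}}: Receiver 2 forms $a\alpha Y_2+D_0$. This is a point of $\lambda_0+\Lambda_0$ plus the noise $a\alpha Z_2-(1-\alpha)A$, whose power is $v<p$. Decoding in $\Lambda_1$ gives $\lambda_0$.

Receiver 1 forms $\beta Y_1+D_3$. This is the point $u=X'+\beta S_1+D_3\in\lambda_3+\Lambda_3$ plus the noise $\beta(X''+A+Z_1)-(1-\beta)X'$, whose power is $(1-\beta)P'$. Decoding in $\Lambda_4$ gives $u$. The receiver then forms
\[
\omega(Y_1-u+D_3)+D_1=\big(A+X''+\omega(1-\beta)S_1+D_1\big)+\big(\omega Z_1-(1-\omega)(A+X'')\big).
\]
The first bracket lies in $\lambda_1+\Lambda_1$, because $\lambda_0+\Lambda_0\subset\Lambda_1$. The second has power $\omega$. Decoding in $\Lambda_2$ gives $\lambda_1$.

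Finally, fix dithers for which the error probability is at most its average. Since $1-\beta=(1+P+p)/\sigma^2$, the rates are
\[
R_{22}=\frac12\log\frac Pp,\qquad R_{11}=\frac12\log\frac{\sigma^2p}{P+p}-\log(1+\eta).
\]
They tend to $C(P_2)$ and $R_L$ as $\eta\to0$.
\end{proof}

\section{Conclusion}
For $v_0\le v\le P_1$ and $\mathrm{Var}(S_2|S_1)\to\infty$, we determined a corner of the state-dependent Gaussian Z channel that lies strictly below the state-free corner. The loss of the lattice scheme there is unavoidable for every code. For a strong common state, the same scheme has the optimal loss to first order at high SNR, apart from one power ratio. We have not determined the exact corner for finite state power, for $v$ outside $[v_0,P_1]$, or for a general common state at finite SNR.

\section{Appendix}
\subsection{Notation and Standard Facts}
We write $G_t$ for a fresh $\mathcal{N}(0,tI_n)$ vector, independent of all other variables. For side information $\Gamma$, put
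\[
\mm(X|\Gamma)=\tfrac1n\E\|X-\E[X|\Gamma]\|^2,\qquad \ep(X|\Gamma)=\tfrac1{2\pi e}e^{2h(X|\Gamma)/n}.
\]
The maximum entropy bound is $\ep\le\mm$, and $\sqrt{\mm(\cdot|\Gamma)}$ obeys the triangle inequality. Unless stated otherwise, $o(\cdot)$ refers to $n\to\infty$ with the channel fixed, and is uniform for $t$ in compact subsets of $(0,\infty)$. We use three known facts, for vectors with finite second moments.

\emph{(F1)} \cite{GSV} We have $\frac{d}{d\gamma}I(X;X+G_{1/\gamma}|\Gamma)=\frac n2\mm(X|\Gamma,X+G_{1/\gamma})$, and this derivative is nonincreasing in $\gamma$.

\emph{(F2)} \cite{PV} The gradient of $I(\xi;B\xi+G_1)$ with respect to the matrix $B$ is $B\Sigma$, where $\Sigma$ is the MMSE matrix of $\xi$. Take $\xi=(W,F)$ and $B=[t^{-1/2}I_n,\ t^{1/2}I_n]$. The cross terms cancel, so $Y(t)=W+tF+G_t$ satisfies
\begin{equation}\label{eq:path}
\frac{d}{dt}I(W,F;Y(t)|\Gamma)=\frac n2\Big[\mm(F|\Gamma,Y(t))-t^{-2}\mm(W|\Gamma,Y(t))\Big].
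\end{equation}

\emph{(F3)} \cite{Tal} Any law $\mu$ on $\mathbb{R}^n$ can be coupled with $\nu=\mathcal{N}(x,wI_n)$ so that the mean squared distance is at most $2wD(\mu\|\nu)$.

\subsection{Proof of Theorem \ref{thm:main}}
We need two lemmas. The first is an entropy power inequality in which the noise may depend on the signal, as long as it is nearly conditionally centered.

\begin{lemma}\label{lem:epi}
Let $T,A,\Gamma$ depend on $n$, with $h(T|\Gamma)$ finite and $\E\|T\|^2=O(n)$. Suppose that $\E\|\E[A|T,\Gamma]\|^2=o(n)$ and $\E\|A\|^2\le np+o(n)$, where $p=p_n$ stays in a compact subset of $(0,\infty)$. Then
\[
I(T;T+A|\Gamma)\ge\frac n2\log\Big(1+\frac{\ep(T|\Gamma)}p\Big)-o(n).
\]
\end{lemma}
\begin{proof}
Let $T_\gamma=T+G_{1/\gamma}$, $\bar T=\E[T|\Gamma,T_\gamma]$ and $\mu(\gamma)=\mm(T|\Gamma,T_\gamma)$. Uniformly in $\gamma$,
\[
\E\langle T-\bar T,A\rangle=\E\langle T-\bar T,\E[A|T,\Gamma]\rangle=o(n).
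\]
The estimator $\bar T+\frac{\mu}{\mu+p}(T+A-\bar T)$ therefore gives $\mm(T|\Gamma,T+A,T_\gamma)\le\frac{\mu p}{\mu+p}+o(1)$. For fixed $K$, the chain rule and (F1) yield
\[
I(T;T+A|\Gamma)\ge I(T;T_K|\Gamma)-I(T;T_K|\Gamma,T+A)\ge\frac n2\int_0^K\frac{\mu^2}{\mu+p}\,d\gamma-o(n).
\]
Put $y(\gamma)=\ep(T|\Gamma,T_\gamma)$. Then $y'=-\mu y$ by (F1), and $y\le\mu\le1/\gamma$. Hence
\[
\int_0^K\frac{\mu^2}{\mu+p}\,d\gamma\ge\int_0^K\frac{-y'}{y+p}\,d\gamma\ge\log\frac{p+\ep(T|\Gamma)}{p+1/K}.
\]
Since $K$ is arbitrary, the lemma follows.
\end{proof}

The second lemma applies to every capacity-achieving sequence of dirty paper codes.

\begin{lemma}\label{lem:str}
Let $S\sim\mathcal{N}(0,QI_n)$ with $Q>0$. Consider codes $X_2(M,S)$ of power $P_2$ for $Y_2=X_2+S+Z_2$, with rate tending to $C(P_2)$ and vanishing error probability. Put
\[
A=aX_2,\qquad T=a\alpha S,\qquad V=T+A,\qquad \tau=a^2\alpha^2Q .
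\]
Then, uniformly for $0<t\le a^2$,
\begin{equation}\label{eq:s1}
\E\|\E[A|T]\|^2=o(n),\qquad I(A;A+G_t|T)=nC(P_2)+o(n).
\end{equation}
Moreover, there is a positive sequence $\varepsilon=\varepsilon_n\to0$ such that $\hat V=V+\Xi$, with independent $\Xi\sim\mathcal{N}(0,\varepsilon I_n)$, satisfies
\begin{align}
I(T;\hat V)&\le\tfrac n2\log(1+\tau/P)+o(n),\label{eq:s2}\\
h(\hat V|\hat V+G_v)&\le h(\Xi)+o(n).\label{eq:s3}
\end{align}
\end{lemma}
\begin{proof}
For $t\le a^2$, Fano's inequality gives
\[
nC(P_2)-o(n)\le I(A;A+G_{a^2}|T)\le I(A;A+G_t|T)\le H(M)=nC(P_2)+o(n).
\]
Also $I(A;A+G_{a^2}|T)\le nC(\mm(A|T)/a^2)$, so $\mm(A|T)\ge P-o(1)$. As $\E\|A\|^2\le nP$, this proves \eqref{eq:s1}. In particular $\E\langle A,T\rangle=o(n)$.

\emph{Proof of \eqref{eq:s2}.} Put
\[
Y(t)=V+\frac tPT+G_t,\qquad \frac1{q_t}=\frac1\tau+\frac{P+t}{P^2},\qquad f(t)=I(T;Y(t)|M)-\frac n2\log\frac\tau{q_t}.
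\]
Then $Y(a^2)$ is a copy of $aY_2$. Since $Y(t)=(1+t/P)T+A+G_t$, computing second moments and using the linear estimator gives
\begin{equation}\label{eq:mom}
\tfrac1n\E\|Y(t)\|^2\le(P+t)\frac\tau{q_t}+o(1),\qquad \mm(T|Y(t))\le q_t+o(1).
\end{equation}
The second bound implies $f(t)\ge-o(n)$. Next,
\[
h(Y(a^2))=I(M;Y(a^2))+I(T;Y(a^2)|M)+h(G_{a^2}),
\]
and $I(M;Y(a^2))=nC(P_2)+o(n)$. Thus
\begin{equation}\label{eq:hy}
h(Y(a^2))=\frac n2\log\frac{2\pi e(P+a^2)\tau}{q_{a^2}}+f(a^2)+o(n).
\end{equation}
The first bound in \eqref{eq:mom} now forces $f(a^2)=o(n)$.

Apply \eqref{eq:path} with $W=V$, $F=T/P$ and $\Gamma=M$, noting that $V$ is a function of $(M,T)$. Since $\frac d{dt}\log(\tau/q_t)=q_t/P^2$, \eqref{eq:mom} gives
\[
f'(t)\le-\tfrac n2t^{-2}\mm(V|M,Y(t))+o(n).
\]
Integrating over $[a^2,a^2+1]$, we find $t=t_n$ in that interval with $f(t)=o(n)$ and $e_n:=\mm(V|M,Y(t))\to0$. Choose $\varepsilon\to0$ with $e_n/\varepsilon\to0$. Then $I(T;\hat V|M,Y(t))\le nC(e_n/\varepsilon)=o(n)$, so
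\begin{equation}\label{eq:two}
I(T;\hat V)+I(T;Y(t)|\hat V)\le I(T;M,Y(t),\hat V)\le\frac n2\log\frac\tau{q_t}+o(n).
\end{equation}
Let $d_0=\ep(T|\hat V)$, so that $I(T;\hat V)=\frac n2\log(\tau/d_0)$. We have $\frac Pt(Y(t)-\hat V)=T+\frac Pt(G_t-\Xi)$. Lemma \ref{lem:epi}, with $\Gamma=\hat V$ and $p=P^2/t$, gives
\[
I(T;Y(t)|\hat V)\ge\tfrac n2\log(1+d_0t/P^2)-o(n).
\]
So \eqref{eq:two} yields $1/d_0+t/P^2\le1/q_t+o(1)$. That is, $1/d_0\le1/\tau+1/P+o(1)$, which is \eqref{eq:s2}.

\emph{Proof of \eqref{eq:s3}.} Let $\rho=\tau/(\tau+P)$ and $w=\rho P$. Then $\E\|T-\rho\hat V\|^2\le nw+o(n)$, while $\ep(T|\hat V)\ge w-o(1)$. Hence the law of $T$ given $\hat V$ has average divergence $o(n)$ from $\mathcal{N}(\rho\hat V,wI_n)$. By (F3), applied for each value of $\hat V$, we can write
\[
T=\rho\hat V+G'+\xi,
\]
where $G'\sim\mathcal{N}(0,wI_n)$ is independent of $\hat V$ and $\E\|\xi\|^2=o(n)$. Put $k=1+\rho a^2/P$ and
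\[
Y^*=k\hat V+(a^2/P)G'+G_{a^2},
\]
using the same $G_{a^2}$ as in $Y(a^2)$. Then $\E\|Y(a^2)-Y^*\|^2=o(n)$. The noise in $Y^*$ is independent of $\hat V$ and has variance $ka^2$.

Let $e^{-\phi}$ be the density of $Y^*$. Because it is a Gaussian convolution, $\nabla^2\phi\preceq I_n/(ka^2)$ and $\E\|\nabla\phi(Y^*)\|^2\le n/(ka^2)$. Taylor's formula and the Cauchy--Schwarz inequality give
\[
h(Y(a^2))\le\E\phi(Y(a^2))\le\E\phi(Y^*)+o(n)=h(Y^*)+o(n).
\]
Now $Y^*/k$ is $\hat V$ plus noise of variance $a^2/k\ge v$. Also $\tau/q_{a^2}=k(P+\tau)/P$ and $v=Pa^2/(P+a^2)$. So \eqref{eq:hy} gives
\[
I(\hat V;\hat V+G_v)\ge h(Y^*)-\frac n2\log(2\pi eka^2)\ge\frac n2\log\frac{P+\tau}v-o(n).
\]
On the other hand, \eqref{eq:s1} and \eqref{eq:s2} give
\[
h(\hat V)-h(\Xi)=I(T;\hat V)+I(A;A+\Xi|T)\le\frac n2\log\frac{P+\tau}v+o(n).
\]
Subtracting proves \eqref{eq:s3}.
\end{proof}

\begin{proof}[Proof of \eqref{eq:main}]
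Take codes with rates tending to $(R^*,0,C(P_2))$ and vanishing error probability. Reveal $S_1$ to the receivers, which subtract $S_1$ and $\E[S_2|S_1]$ respectively. The residual $S=S_2-\E[S_2|S_1]$ is $\mathcal{N}(0,QI_n)$ and independent of $S_1$. Fix a value of $(S_1,M_{21})$ whose error probability is at most the average. We may thus assume that $S_1=0$, $S_2=S$, and $M_{21}$ is absent.

Apply Lemma \ref{lem:str} with $M=M_{22}$, and note that $\theta=\tau/(P+\tau)$. Write $M_1=M_{11}$ and
\[
U=X_1-T,\qquad W=\hat V+U=X_1+A+\Xi,\qquad nH=I(W;W+G_1|M_1).
\]
The vector $U$ is a function of $(M_1,T)$, and $M_1$ is independent of $(T,A,\Xi)$.

By \eqref{eq:s1}, $\E\langle X_1,A\rangle=\E\langle X_1,\E[A|T]\rangle=o(n)$. Hence $h(Y_1)\le\frac n2\log(2\pi e\sigma^2)+o(n)$. Raising the noise variance from $1$ to $1+\varepsilon$ increases $h(Y_1|M_1)$ by at most $nC(\varepsilon)$. Fano's inequality therefore gives
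\begin{equation}\label{eq:RH}
R^*\le\tfrac12\log\sigma^2-H+o(1).
\end{equation}

We bound $H$ from below in two ways. With $g=\sqrt{1+P_2}$, put
\[
s=\frac{g(1+g)}{1+g^2},\qquad t=\frac{1+g}{1+g^2}.
\]
These numbers satisfy
\begin{equation}\label{eq:st}
t<1<s,\qquad s+t=v_0\le v<a^2,\qquad \frac1t-1=(1+P_2)\Big(1-\frac1s\Big).
\end{equation}
Define
\[
\tilde U=U+G_t,\qquad d=\ep(T|M_1,\tilde U),\qquad D=\mm(U|M_1,\hat V,U+G_1).
\]
We have $\hat V=T+(A+\Xi)$ and $\E[A+\Xi|T,M_1,\tilde U]=\E[A|T]$. So Lemma \ref{lem:epi} gives
\begin{equation}\label{eq:J}
I(T;\hat V|M_1,\tilde U)\ge\tfrac n2\log(1+d/P)-o(n).
\end{equation}

\emph{First bound.} Conditioning on $\hat V$, and then using (F1) for $1\le\gamma\le1/t$,
\[
nH\ge I(U;U+G_1|M_1,\hat V)\ge I(U;\tilde U|M_1,\hat V)-\frac n2\Big(\frac1t-1\Big)D.
\]
By the chain rule,
\[
I(U;\tilde U|M_1,\hat V)=I(T;\tilde U|M_1,\hat V)=I(T;\tilde U|M_1)+I(T;\hat V|M_1,\tilde U)-I(T;\hat V).
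\]
The first term on the right is $\frac n2\log(\tau/d)$. With \eqref{eq:J} and \eqref{eq:s2} we get
\begin{equation}\label{eq:b1}
2H\ge\log\frac{\theta(P+d)}d-\Big(\frac1t-1\Big)D-o(1).
\end{equation}

\emph{Second bound.} Let $Y'=W+G_s$. For $\gamma\le1$ we have
\[
\mm(W|M_1,W+G_{1/\gamma})\ge\mm(W|M_1,\hat V,W+G_1)=D.
\]
So (F1) gives
\[
nH-\frac n2\Big(1-\frac1s\Big)D\ge I(W;Y'|M_1)=I(W;Y'|M_1,T)+I(T;Y'|M_1).
\]
The first term on the right is at least $I(A;A+G_{s+\varepsilon}|T)=\frac n2\log(P/v)+o(n)$, by \eqref{eq:s1}. For the second, the Markov chain $\tilde U\to(M_1,T)\to Y'$ gives
\[
I(T;Y'|M_1)\ge I(T;Y'|M_1,\tilde U)\ge I(T;\hat V|M_1,\tilde U)-I(T;\hat V|M_1,\tilde U,Y').
\]
The difference $Y'-\tilde U$ is $\hat V$ plus independent Gaussian noise of variance $s+t\le v$. Therefore
\[
I(T;\hat V|M_1,\tilde U,Y')\le h(\hat V|\hat V+G_v)-h(\hat V|M_1,\tilde U,Y',T,V).
\]
The last entropy equals $h(\Xi|\Xi+G_s)=h(\Xi)-nC(\varepsilon/s)$, so this bound is $o(n)$ by \eqref{eq:s3}. With \eqref{eq:J} we get
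\begin{equation}\label{eq:b2}
2H\ge\log\frac{P+d}v+\Big(1-\frac1s\Big)D-o(1).
\end{equation}

\emph{Combining the bounds.} Let $\lambda=\theta v/(P+\theta v)$. Add $\lambda$ times \eqref{eq:b1} to $1-\lambda$ times \eqref{eq:b2}. Since $\lambda/(1-\lambda)=\theta/(1+P_2)$ and $\theta\le1$, \eqref{eq:st} shows that the coefficient of $D$ is nonnegative. Thus
\[
2H\ge\log\frac{P+d}v-\lambda\log\frac d{\theta v}-o(1).
\]
The weighted arithmetic--geometric mean inequality gives
\[
P+d=(P+\theta v)\Big(1-\lambda+\lambda\frac d{\theta v}\Big)\ge(P+\theta v)\Big(\frac d{\theta v}\Big)^{\lambda}.
\]
Hence $2H\ge\log(1+P_2+\theta)-o(1)$, and \eqref{eq:RH} proves \eqref{eq:main}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:common}}
For large $P_2$ we have $1\le v\le P_1$. Theorem \ref{thm:lat} then gives, for every $Q$,
\begin{equation}\label{eq:up}
0\le R_0-R^*\le C\Big(\frac1{1+P_2}\Big)\le\frac1{2P_2}.
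\end{equation}
For the lower bound put
\[
b=\frac\kappa{\sigma^2},\qquad \delta=bP-a\alpha,\qquad q_t=\frac1{b^2(P_1+P+t)},\qquad \ell=R_0-R^*+\log\Big(1+\frac{\sigma}{|\kappa|\sqrt Q}\Big).
\]
We show that, whenever $\delta\ne0$ and $K>a^2$,
\begin{equation}\label{eq:key}
2\ell\ge\Big(\frac1{P+a^2}-\frac1{P+K}\Big)\left(e^{-\ell}\sqrt{\frac{v\delta^2q_K}{v+\delta^2q_K}}-\sqrt{\frac{2\ell}{1-a^{-2}}}\right)_+^2 .
\end{equation}

Take codes approaching the corner, fix $M_{21}$, and apply Lemma \ref{lem:str}. Conditioning on $T$ is the same as conditioning on $S$. In this proof we set $M_1=M_{11}$ and
\[
U=X_1+bP_1S,\qquad W=U+A+bPS,\qquad Y(t)=W+tbS+G_t .
\]
Then $Y(1)$ is a copy of $Y_1$. As before, $\E\|X_1+A\|^2\le n(P_1+P)+o(n)$. The estimator $Y(t)/(b(P_1+P+t))$ shows that $\mm(S|Y(t))\le q_t+o(1)$. Hence
\[
\Delta(t):=\frac12\log\frac{q_t}{\ep(S|M_1,Y(t))}\ge-o(1).
\]

\emph{Step 1: the loss bounds an integral of estimation errors.} We have
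\[
h(S|M_1,Y_1)=h(S)+h(Y_1|M_1,S)-h(Y_1)+I(M_1;Y_1).
\]
By \eqref{eq:s1}, $\ep(Y_1|M_1,S)=1+P_2+o(1)$. Also $\ep(Y_1)\le(|\kappa|\sqrt Q+\sigma)^2+o(1)$ and $I(M_1;Y_1)\ge nR^*-o(n)$. Since $q_1=\sigma^2/\kappa^2$, these give $\Delta(1)\le\ell+o(1)$.

Next, $I(S;Y(t)|M_1)=I(W,S;Y(t)|M_1)-I(A;A+G_t|S)$, and $\frac d{dt}\log q_t=-b^2q_t$. So \eqref{eq:path} and (F1) give
\begin{align*}
\Delta'(t)&\le-\tfrac12t^{-2}\big[\mm(W|M_1,Y(t))-\mm(A|S,A+G_t)\big]+o(1)\\
&=-\tfrac12t^{-2}\mm(W_t|M_1,Y(t))+o(1).
\end{align*}
Here $W_t=\E[W|M_1,S,Y(t)]=W-A+A_t$ with $A_t=\E[A|S,A+G_t]$, and the equality follows from orthogonality. Thus $\Delta\le\ell+o(1)$ on $[1,K]$, and
\begin{equation}\label{eq:int}
\int_1^Kt^{-2}\mm(W_t|M_1,Y(t))\,dt\le2\ell+o(1).
\end{equation}

By \eqref{eq:s1} and (F1),
\[
\int_1^{a^2}\frac{\mm(A|S,A+G_t)}{t^2}\,dt=o(1),\qquad
\int_{a^2}^\infty\frac{\mm(A|S,A+G_t)}{t^2}\,dt=\int_{a^2}^\infty\frac{Pt}{P+t}\,\frac{dt}{t^2}+o(1).
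\]
The linear estimate $A_t^{\rm lin}=P(A+G_t)/(P+t)$ has mean squared error at most $nPt/(P+t)$. By orthogonality, $\int_{a^2}^\infty t^{-2}\E\|A_t-A_t^{\rm lin}\|^2dt=o(n)$. Minkowski's inequality therefore lets us replace $A_t$ in \eqref{eq:int} by $A$ for $t<a^2$, and by $A_t^{\rm lin}$ for $t>a^2$. Since $W-A+A_t^{\rm lin}=(PY(t)+tU)/(P+t)$, we obtain
\begin{equation}\label{eq:int2}
\int_1^{a^2}\frac{\mm(W|M_1,Y(t))}{t^2}\,dt+\int_{a^2}^K\frac{\mm(U|M_1,Y(t))}{(P+t)^2}\,dt\le2\ell+o(1).
\end{equation}

\emph{Step 2: $W$ and $U$ cannot both be estimated well.} By \eqref{eq:int2}, some $r=r_n\in[1,a^2]$ satisfies
\[
\mm(W|M_1,Y(r))\le\frac{2\ell}{1-a^{-2}}+o(1).
\]
For $a^2<t\le K$, realize $Y(t)$ as $Y(r)+b(t-r)S+G_{t-r}$, and put $\Gamma=(M_1,Y(r),Y(t))$. Then
\[
I(S;Y(t)|M_1,Y(r))\le nC(b^2(t-r)q_r)+o(n)=\tfrac n2\log(q_r/q_t)+o(n).
\]
Together with $\Delta(r)\le\ell+o(1)$, this gives
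\begin{equation}\label{eq:SG}
q_te^{-2\ell}-o(1)\le\ep(S|\Gamma)\le\mm(S|\Gamma)\le q_t+o(1).
\end{equation}
Let $F=W-U+\Xi=\hat V+\delta S$. Expanding $h(F,\hat V|\Gamma)=h(\delta S,\hat V|\Gamma)$ in two ways,
\[
h(F|\Gamma)=h(\delta S|\Gamma)+h(\hat V|S,\Gamma)-h(\hat V|F,\Gamma).
\]
Here $h(\hat V|S,\Gamma)\ge h(\Xi)$. Also $\mm(\hat V|F,\Gamma)\le\delta^2\mm(S|\Gamma)$, so \eqref{eq:s3} and \eqref{eq:SG} give
\[
h(\hat V|F,\Gamma)\le h(\hat V|\hat V+G_v)+I(\hat V;\hat V+G_v|F,\Gamma)\le h(\Xi)+nC(\delta^2q_t/v)+o(n).
\]
Using \eqref{eq:SG} again, and $q_t\ge q_K$, we find
\[
\mm(F|\Gamma)\ge\ep(F|\Gamma)\ge e^{-2\ell}\frac{v\delta^2q_K}{v+\delta^2q_K}-o(1).
\]
By the triangle inequality,
\[
\sqrt{\mm(U|M_1,Y(t))}\ge\sqrt{\mm(U|\Gamma)}\ge\sqrt{\mm(F|\Gamma)}-\sqrt{\mm(W|M_1,Y(r))}-\sqrt\varepsilon .
\]
Substituting in the second integral of \eqref{eq:int2} and letting $n\to\infty$ proves \eqref{eq:key}.

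\emph{Step 3: the limits.} In \eqref{eq:key}, only $\ell$ depends on $Q$. By continuity, \eqref{eq:key} holds with $\ell$ replaced by $L=\liminf_{Q\to\infty}(R_0-R^*)$. Fix $j>0$, take $K=jP$, and let $P_2\to\infty$. Then $v\to a^2$, and $L\to0$ by \eqref{eq:up}. Moreover
\[
\delta^2q_K=\frac{P^2}{P_1+P+K}\Big(1-\frac{\sigma^2}{a\kappa(1+P_2)}\Big)^2\longrightarrow\infty,
\]
because the bracket tends to $1-(a^2+c)/(a\kappa)\ne0$. In particular $\delta\ne0$ for large $P_2$. Hence \eqref{eq:key} gives $\liminf_{P_2\to\infty}2P_2L\ge j/(j+1)$. Letting $j\to\infty$ and recalling \eqref{eq:up} completes the proof. \qed

\begin{thebibliography}{99}
\bibitem{VJG} S.~Vishwanath, N.~Jindal, and A.~Goldsmith, ``The `Z' channel,'' in \emph{Proc. IEEE GLOBECOM}, 2003, pp.~1726--1730.
\bibitem{CMG} H.~F. Chong, M.~Motani, and H.~K. Garg, ``Capacity theorems for the `Z' channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~53, no.~4, 2007.
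\bibitem{Costa} M.~Costa, ``Writing on dirty paper,'' \emph{IEEE Trans. Inf. Theory}, vol.~29, no.~3, 1983.
\bibitem{HM} S.~Hajizadeh and M.~Monemizadeh, ``State-dependent Z channel,'' arXiv:1301.6272.
\bibitem{DLS} R.~Duan, Y.~Liang, and S.~Shamai, ``State-dependent Gaussian interference channels: Can state be fully canceled?'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~4, 2016.
\bibitem{SDLS} Y.~Sun, R.~Duan, Y.~Liang, and S.~Shamai, ``State-dependent interference channel with correlated states,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~7, 2019. Numbering as in arXiv:1806.00937.
\bibitem{ESZ} U.~Erez, S.~Shamai, and R.~Zamir, ``Capacity and lattice strategies for canceling known interference,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~11, 2005.
\bibitem{PZEK} T.~Philosof, R.~Zamir, U.~Erez, and A.~Khisti, ``Lattice strategies for the dirty multiple access channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~8, 2011.
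\bibitem{NG} B.~Nazer and M.~Gastpar, ``Compute-and-forward: Harnessing interference through structured codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~10, 2011.
\bibitem{PW} Y.~Polyanskiy and Y.~Wu, ``Wasserstein continuity of entropy and outer bounds for interference channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~7, 2016.
\bibitem{BPS} R.~Bustin, H.~V. Poor, and S.~Shamai, ``The effect of maximal rate codes on the interfering message rate,'' arXiv:1404.6690.
\bibitem{VG} S.~Verd\'u and D.~Guo, ``A simple proof of the entropy-power inequality,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~5, 2006.
\bibitem{Bergmans} P.~Bergmans, ``A simple converse for broadcast channels with additive white Gaussian noise,'' \emph{IEEE Trans. Inf. Theory}, vol.~20, no.~2, 1974.
\bibitem{Sato} H.~Sato, ``The capacity of the Gaussian interference channel under strong interference,'' \emph{IEEE Trans. Inf. Theory}, vol.~27, no.~6, 1981.
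\bibitem{OE} O.~Ordentlich and U.~Erez, ``A simple proof for the existence of `good' pairs of nested lattices,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~8, 2016. Numbering as in arXiv:1209.5083.
\bibitem{GSV} D.~Guo, S.~Shamai, and S.~Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~4, 2005.
\bibitem{PV} D.~P. Palomar and S.~Verd\'u, ``Gradient of mutual information in linear vector Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~1, 2006.
\bibitem{Tal} M.~Talagrand, ``Transportation cost for Gaussian and other product measures,'' \emph{Geom. Funct. Anal.}, vol.~6, no.~3, 1996.
\end{thebibliography}
\end{document}
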